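# On the Necessity and Design of Off-Diagonal Kernel Blocks for Regularized Volterra Series Identification of Wiener-Hammerstein Systems with Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernels for regularized Volterra series identification are usually block-diagonal: they treat Volterra maps of different orders as uncorrelated. Xu, Mu and Chen recently introduced off-diagonal blocks for Wiener-Hammerstein (WH) systems and left their best design open. We study this question for white Gaussian inputs, Gaussian noise and the mean square prediction error. First, for fixed memory, a bounded nonlinearity and Volterra orders polynomial in the sample size $N$, no block-diagonal kernel chosen independently of the data converges at a polynomial rate unless the nonlinearity is analytic. For a saturation, the error is at least of order $(\log N)^{-3}$, even if the designer knows the true system. Second, we give an explicit kernel with off-diagonal blocks that, for fixed memory, converges polynomially for every bounded Lipschitz nonlinearity. Third, for such nonlinearities and ellipsoidal prior knowledge of the linear blocks, its sample complexity matches a lower bound for all kernels, up to a constant in the accuracy and a factor polynomial in the memory and the inverse accuracy. For diagonal correlated prior knowledge and memory at least $\log N$, we find the exact order of the best worst-case error when the data select among $J$ kernels. It is $\exp(-2\sqrt{2\alpha_1\log(NJ)})/\sqrt{\log(NJ)}$ for $\log J\le c\log^2N$, where $\alpha_1$ is the decay rate of the first linear block.

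**Keywords:** Wiener-Hammerstein systems, Volterra series, kernel-based regularization, off-diagonal blocks, minimax risk.

## 1 Introduction

Volterra series approximate every time-invariant system with fading memory [2], at the price of a very large number of coefficients. The kernel-based regularization method (KRM) [3,4] makes their estimation feasible by encoding prior knowledge in a kernel matrix. This matrix has one block for each pair of Volterra orders.

The kernels in [5–8] set all blocks between different orders to zero. Xu, Mu and Chen [1] designed kernels with nonzero off-diagonal blocks for WH systems with polynomial nonlinearity, computed the estimate in $O(N^3)$ operations, and observed better fits in simulations. They also applied a block-diagonal version to a saturation, and listed better off-diagonal blocks as future work. These works do not determine whether such blocks can change the convergence rate, how they should be chosen, or how accurate the best kernel can be.

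In this paper, we address these questions for white Gaussian inputs and bounded nonlinearities, for which the Volterra order has to grow with $N$.

1. *Off-diagonal blocks are necessary.* For fixed memory and orders polynomial in $N$, a prescribed block-diagonal kernel resolves the nonlinearity no better than a polynomial of degree $O(\log N)$, up to a constant and a polynomially small term (Theorem 3.1). The proof rests on an identity that links degrees of freedom to noise amplification.
2. *Suitable blocks remove this barrier.* We construct them from the prior kernel of the first linear block and prove a finite-sample bound for Lipschitz nonlinearities and a single data record (Theorem 3.2). For a saturation and fixed memory, the required sample size falls from exponential in a power of the inverse accuracy to polynomial.
3. *No kernel does much better in the worst case.* The same spectral quantity governs a lower bound for all kernels (Theorem 3.3). For diagonal correlated (DC) prior knowledge and memory at least $\log N$, the bounds match up to constants. For up to $c\log^2N$ bits, each bit of hyper-parameter tuning is then worth one doubling of the data (Theorem 3.4).

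Three streams of work are related. *One stream* shows that rotation-invariant kernels learn only low-degree polynomials when the dimension grows with $N$ [9,10], and that stability limits polynomial approximation from samples [11,12]. Theorem 3.1 holds in fixed dimension, for arbitrary diagonal blocks and any amount of regularization. *A second stream* proves lower bounds for linear methods on ridge or compositional functions [13–16]. Theorem 3.3 uses the dimension argument of [13–15], with spans pooled over several kernels as in [17]. Our contribution there is a bound for every prior spectrum, together with a Volterra kernel that nearly attains it. *A third stream* studies unstructured Lipschitz maps under Gaussian or product measures [18–20], where subpolynomial rates are known. We use the weighted Hermite estimate of [18] and claim no new rate for that class.

Section 2 formulates the problem. Section 3 presents the results on kernel design, Section 4 discusses computation, and Section 5 concludes. The proofs are collected in Appendix A.

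## 2 Preliminary and Problem Statement

Let $\bar n=2n-1$, $\boldsymbol u_t=[u(t),\dots,u(t-n+1)]^T$ and $\boldsymbol x_t=[u(t),\dots,u(t-\bar n+1)]^T$. We observe $\boldsymbol x_t$ and
$$y(t)=f(\boldsymbol x_t)+v(t),\qquad t=1,\dots,N.$$
The input is i.i.d. $\mathcal N(0,1)$. The noise is i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$, independent of the input.

We write $\gamma$ for the standard Gaussian measure, $\|\cdot\|$ for the norm of $L^2(\gamma)$, and $|\cdot|$ for the Euclidean norm. Thus $\|\hat f-f\|^2$ is the prediction error on a new input. The unit vectors are $e_0,e_1,\dots$, and $c,C$ are positive constants that may change between lines.

Let $H_i$ be the orthonormal Hermite polynomials, and $H_\nu$ their products over a multi-index $\nu$ of total degree $|\nu|$. For $0\le r<1$, Mehler's formula is
$$\sum_{i\ge0}r^iH_i(x)H_i(x')=\frac1{\sqrt{1-r^2}}\exp\frac{2rxx'-r^2(x^2+x'^2)}{2(1-r^2)}.\tag{1}$$

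### 2.1 The kernel-based regularization method

A Volterra model of order $M$ is $\phi(x)^T\theta$, where $\phi$ lists the monomials of degrees $0,\dots,M$. A kernel matrix $P\succeq0$ defines the output kernel $\mathcal Q(x,x')=\phi(x)^TP\phi(x')$ and the matrix $Q=[\mathcal Q(\boldsymbol x_t,\boldsymbol x_s)]$. We absorb the regularization parameter into $P$. With $Y=[y(1),\dots,y(N)]^T$, the KRM estimate is
$$\hat f(x)=w(x)^TY,\qquad w(x)=(Q+I)^{-1}[\mathcal Q(\boldsymbol x_t,x)]_{t=1}^N.\tag{2}$$
The kernel is *block-diagonal* if the entries of $P$ between monomials of different degrees vanish.

### 2.2 Wiener-Hammerstein systems

A WH system with impulse responses $g_1,g_2\in\mathbb R^n$ and nonlinearity $\varphi$ is
$$f(\boldsymbol x_t)=\sum_{\tau=0}^{n-1}g_2(\tau)F(\boldsymbol u_{t-\tau}),\qquad F(u)=\varphi(g_1^Tu).\tag{3}$$
It is a Wiener system if $g_2$ is a multiple of $e_0$.

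The design in [1] starts from kernel matrices $K_i=[\kappa_i(t,s)]$ for $g_i$ and a vector $\zeta$ with $K_0:=K_1-\zeta\zeta^T\succeq0$. Its output kernel is
$$\mathcal Q(\boldsymbol x_t,\boldsymbol x_s)=\sum_{\tau,\tau'=0}^{n-1}\kappa_2(\tau,\tau')\,\mathcal Q^{\rm w}(\boldsymbol u_{t-\tau},\boldsymbol u_{s-\tau'}),\tag{4}$$
$$\mathcal Q^{\rm w}(u,u')=\sum_{p,q=1}^Ma_pa_q(u^TK_1u')^{\min(p,q)}(\zeta^Tu)^{(p-q)_+}(\zeta^Tu')^{(q-p)_+}.\tag{5}$$
A nonnegative constant may be added for the order zero. The DC kernel [3] is $\kappa_i(t,s)=c_i^2e^{-\alpha_i(t+s)}e^{-\beta_i|t-s|}$. Combining it with $\zeta(t)=c_1e^{-(\alpha_1+\beta_1)t}$ gives the design called *DC-decay* in [1].

We express the same prior knowledge as a set of systems. Let $\mathcal B(K)=\{K^{1/2}z:|z|\le1\}$, and normalize $K_2$ so that $\sum_\tau\kappa_2(\tau,\tau)^{1/2}\le1$. The class $\mathcal W$ consists of the systems (3) with
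$$g_1\in\zeta+\mathcal B(K_0),\qquad g_2\in\mathcal B(K_2),\qquad \sup|\varphi|\le1,\qquad \mathrm{Lip}(\varphi)\le1 .$$
It is contained in the class $\mathcal U$, in which $F$ in (3) is any function with
$$\sup|F|\le1,\qquad (F(u)-F(u'))^2\le2(u-u')^TK_1(u-u').$$
In both classes, $\sum_\tau|g_2(\tau)|\le1$ and $\sup|f|\le1$.

### 2.3 Problem statement

To model hyper-parameter tuning, fix $J$ kernels of arbitrary finite orders. Apply (2) with each of them to a prescribed subset of the samples, and select one estimate by any data-dependent rule. Hyper-parameters stored in $h$ bits correspond to $J=2^h$. Define
$$\mathcal R(N,J)=\inf\ \sup_{f\in\mathcal W}\mathbb E\|\hat f-f\|^2,$$
where the infimum is over all such procedures. We want to determine $\mathcal R(N,J)$, find kernels that attain it, and quantify the loss caused by a block-diagonal design.

## 3 Kernel Design

### 3.1 The limit of block-diagonal kernels

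Let $\Pi$ be an idempotent matrix. We call $\mathcal Q$ *graded by $\Pi$* if $\mathcal Q=\sum_{m=0}^M\mathcal Q_m$, where each $\mathcal Q_m$ is a positive semidefinite kernel of order at most $M$ and
$$\mathcal Q_m(x+(\rho-1)\Pi x,\,x')=\rho^m\mathcal Q_m(x,x')\quad\text{for all }\rho\in\mathbb R.$$
Block-diagonal kernels are graded by $\Pi=I$. Write $Q_m=[\mathcal Q_m(\boldsymbol x_t,\boldsymbol x_s)]$.

**Proposition 3.1.** *For a graded kernel and any input, the weights in (2) satisfy*
$$\sum_{t=1}^Nw_t\big(\boldsymbol x_t+(\rho-1)\Pi\boldsymbol x_t\big)=\sum_{m=0}^M\rho^m\,\mathrm{df}_m,\qquad \mathrm{df}_m:=\operatorname{tr}\big[(Q+I)^{-1}Q_m\big]\ge0.\tag{6}$$

Here $\mathrm{df}_m$ is the number of degrees of freedom spent on grade $m$. For $\rho>1$, nothing on the right of (6) can cancel. A block-diagonal kernel that uses high orders therefore amplifies the noise exponentially on a scaled copy of the training input.

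Fix a compact interval $\mathcal I$ of positive length, and let
$$E_L(\varphi)=\min_{\deg q\le L}\int_{\mathcal I}(\varphi-q)^2dz .$$

**Theorem 3.1.** *Fix $n$, $\sigma>0$, $A\ge2$ and a WH system with $g_1,g_2\ne0$ and bounded measurable $\varphi$. For each $N$, take $J$ nonrandom kernels, which may depend on the system, with $\log J\le(\log N)^A$. Assume one of the following.*

*(a) The kernels are block-diagonal, with orders at most $N^A$.*

*(b) The kernels are DC-decay kernels of the form (5), with orders at most $\sqrt N$. The system is a Wiener system, and $g_1$ is not a multiple of $[1,z,\dots,z^{n-1}]^T$ for any $z\in[0,1]$.*

*Then, with probability tending to one as $N\to\infty$, all $J$ estimates (2) satisfy*
$$\|\hat f-f\|^2\ge c\,E_L(\varphi)-N^{-1/4},\qquad L=\lceil C\log(NJ)\rceil.\tag{7}$$
*The constants do not depend on $N$, $J$ or the kernels.*

**Corollary 3.1.** *In the setting of Theorem 3.1, let $J\le N^A$, and let $\hat f$ be selected from the $J$ estimates by any rule.*

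*1) If $\|\hat f-f\|^2=O(N^{-a})$ in probability for some $a>0$, then $\varphi$ agrees almost everywhere with a real analytic function.*

*2) If $\varphi(z)=\max(-1,\min(z,1))$, then $\|\hat f-f\|^2\ge c(\log N)^{-3}$ with probability tending to one.*

**Remark 3.1.** Case (a) covers the kernel structures in [5–8]. Case (b) shows that nonzero off-diagonal blocks do not suffice by themselves. The theorem concerns the Volterra model (2) without output clipping, and its proof uses the Gaussian tails of the input. It does not cover tuning more than polylogarithmically many bits on the same record, or the other off-diagonal designs of [1].

### 3.2 Design of the off-diagonal blocks

Let $\lambda_j$ be the eigenvalues of $K_1$, and express $u\in\mathbb R^n$ in an orthonormal eigenbasis. For an accuracy $0<\epsilon\le1$, put $\mathcal A=\{j:\lambda_j>\epsilon^2\}$ and
$$D(\epsilon)=\min_{k>0}\ e^k\prod_{j\in\mathcal A}\big(1-e^{-k\epsilon^2/\lambda_j}\big)^{-1/2}.\tag{8}$$
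This quantity will play the role of the effective number of parameters. Let $k$ be the minimizer. If $\mathcal A$ is empty, set $D=k=1$. For $j\in\mathcal A$, define
$$s_j=\frac{k\epsilon^2}{\lambda_j},\qquad \rho_j=e^{-4s_j},\qquad r_j=\frac{2\rho_j^2}{1+\rho_j^2},$$
and set $\rho_j=r_j=0$ otherwise. Finally, let $d=\lceil k/14\rceil$ and $B=81^d$.

We keep the convolution (4) of [1] and replace (5) by
$$\mathcal Q^{\rm w}(u,u')=\frac{B}{N\epsilon^2}\sum_{|\nu|\le M}r^\nu H_\nu(u/\sqrt2)\,H_\nu(u'/\sqrt2),\tag{9}$$
where $r^\nu=\prod_jr_j^{\nu_j}$. This is a truncated Mehler kernel for *twice* the input variance.

Its blocks are easiest to see for $M=\infty$. With $S=\operatorname{diag}(r_j)$ and $A_i=\frac12S^i(I-S^2)^{-1}$, formula (1) shows that the sum in (9) equals
$$\det(I-S^2)^{-1/2}\;e^{-u^TA_2u/2}\;e^{u^TA_1u'}\;e^{-u'^TA_2u'/2}.\tag{10}$$
The middle exponential is a block-diagonal product kernel. The outer exponentials couple orders of equal parity with alternating signs. This supplies the cancellation that (6) excludes.

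**Theorem 3.2.** *Let $0<\epsilon\le1$ and $2\lambda_{\max}\epsilon^{-2}\log(e/\epsilon)\le M\le\infty$. For all $N$ and $n$, the estimate (2) with the kernel (4), (9) satisfies*
$$\sup_{f\in\mathcal U}\mathbb E\|\hat f-f\|^2\le C\Big(\epsilon^2+\frac{n(1+\sigma^2)D(\epsilon)}{N\epsilon^4}\Big),$$
*where $C$ is an absolute constant.*

**Corollary 3.2.** *Fix $n$, $K_1$ and $\sigma$, and take $\epsilon=N^{-1/(n+6)}$. With an order $M=O(N^{2/(n+6)}\log N)$, this estimate has risk $O(N^{-2/(n+6)})$, uniformly over $\mathcal W$.*

These orders lie within the range of Theorem 3.1. For a fixed saturation system in $\mathcal W$ with nonzero linear blocks, a small error $\delta$ therefore needs $\exp(c\delta^{-1/3})$ samples with the kernels of Corollary 3.1. With (9), $C\delta^{-(n+6)/2}$ samples suffice.

### 3.3 The limit of all kernels

**Theorem 3.3.** *Suppose that $be_0\in\mathcal B(K_2)$ for some $b>0$. Let $\hat f$ take its values in a linear space of dimension at most $m$ that is determined by the training input. If $0<\epsilon\le1$ and $56m\le D(\epsilon)$, then*
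$$\sup_{f\in\mathcal W}\mathbb E\|\hat f-f\|^2\ge10^{-6}b^2\epsilon^2 .$$
*This also holds for any training input generated independently of the system, and without noise. In particular, it applies to $\mathcal R(N,J)$ with $m=NJ$.*

So about $D(\epsilon)$ samples are necessary for any single kernel to reach an error $c\epsilon^2$. With (9), $n(1+\sigma^2)\epsilon^{-6}D(\epsilon)$ samples give an error $C\epsilon^2$.

**Remark 3.2.** The lower bound uses only Wiener systems, while the upper bound holds on $\mathcal U$. Up to the factors just stated, a fixed kernel gains nothing from the knowledge that $F(u)=\varphi(g_1^Tu)$. In contrast, the convolution (4) handles the second linear block without changing $D(\epsilon)$.

### 3.4 A special case: DC prior knowledge

For DC prior knowledge and long memory, the polynomial factor between the two bounds affects the risk only by a constant.

**Theorem 3.4.** *Let $\mathcal W$ be defined by DC kernels with fixed $\alpha_i,\beta_i,c_i>0$, normalized by $c_2\le1-e^{-\alpha_2}$, and by any $\zeta$ with $\zeta\zeta^T\preceq K_1$. There are $c,C,N_0$, depending only on these six parameters and $\sigma$, such that*
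$$c\,\frac{e^{-2\sqrt{2\alpha_1\log(NJ)}}}{\sqrt{\log(NJ)}}\le\mathcal R(N,J)\le C\,\frac{e^{-2\sqrt{2\alpha_1\log(NJ)}}}{\sqrt{\log(NJ)}}\tag{11}$$
*whenever $N\ge N_0$, $n\ge\log N$ and $0\le\log J\le c\log^2N$. The upper bound is attained by kernels of the form (4), (9), selected by a hold-out rule.*

The second linear block and the smoothness parameter $\beta_1$ enter (11) only through the constants. Moreover, a number of hyper-parameter bits of order $\log^2N$ is necessary and sufficient for a polynomial worst-case rate. In the proof, all of these bits are spent on a vector that plays the role of $\zeta$.

**Remark 3.3.** The lower bound also covers the DC-decay kernel (4), (5) with real hyper-parameters tuned by any rule. Apart from the scalar $a_pa_qc_1^{p+q}$, each term of (5) is a polynomial in $(e^{-\alpha_1},e^{-\beta_1})$ with at most $2n^2M^2$ monomials. There are $M^2$ terms, $n$ shifts of the first argument, and fewer than $N+n$ values of the second. For $n\le N$, all estimates therefore lie in one space of dimension at most $5Nn^3M^4$. Hence, for $\log N\le n\le N$, $M\le N$ and large $N$, the lower bound in (11) holds for this method with $J=5n^3M^4$.

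## 4 Computational Aspects

Assume $n\le N$. The design requires one eigendecomposition of $K_1$ and the scalar convex minimization (8).

For $M=\infty$, formula (10) gives all required values of $\mathcal Q^{\rm w}$ in $O(N^2n)$ operations. The two-dimensional convolution of [1, Theorem 4.1] then gives $Q$. Thus (2) costs $O(N^3)$ per kernel, as in [1].

For finite $M$, replace $S$ by $zS$ in (10). The sum in (9) is the sum of the first $M+1$ Taylor coefficients in $z$. For each entry, the coefficients of the logarithm cost $O(nM)$ operations, and exponentiating the series costs $O(M^2)$. The total is $O(N^3+N^2M(n+M))$, which is $O(N^3)$ in Corollary 3.2.

## 5 Conclusion

Under white Gaussian excitation, off-diagonal blocks can change the convergence rate of regularized Volterra identification from logarithmic to polynomial. We have given an explicit design that achieves this for fixed memory, and have found the exact order of the best worst-case risk for DC prior knowledge with long memory. For fixed memory, we do not claim that the exponent in Corollary 3.2 is optimal. The constants have not been optimized, and the design has not been tested numerically. Non-Gaussian inputs and empirical Bayes tuning of (9) remain open.

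## A Appendix

### A.1 Proof of Proposition 3.1

Let $G=(Q+I)^{-1}$. By the grading, the left side of (6) is $\sum_{t,s}G_{ts}\sum_m\rho^m\mathcal Q_m(\boldsymbol x_s,\boldsymbol x_t)=\sum_m\rho^m\operatorname{tr}(GQ_m)$. Each trace is nonnegative because $G,Q_m\succeq0$. ∎

### A.2 Proof of Theorem 3.1

*Step 1: the kernels are graded.*

In case (a), take $\Pi=I$. In case (b), pad vectors and matrices with zeros to size $\bar n$. Put $\psi=\zeta^Tx$, $\psi'=\zeta^Tx'$, $X_0=x^TK_0x'$ and $X=X_0+\psi\psi'$. Substitute
$$X^l=(\psi\psi')^l+X_0\sum_{i=1}^lX^{i-1}(\psi\psi')^{l-i}$$
into (5). This gives
$$\mathcal Q^{\rm w}=\eta_0(\psi)\eta_0(\psi')+X_0\sum_{i=1}^M(X_0+\psi\psi')^{i-1}\eta_i(\psi)\eta_i(\psi'),\qquad \eta_i(\psi)=\sum_{p=\max(i,1)}^Ma_p\psi^{p-i}.$$
By the Schur product theorem, the part of degree $m$ in $X_0$ is positive semidefinite.

Let $\bar\zeta(t)=e^{-(\alpha_1+\beta_1)t}$ for $t<n$, and $\Pi=I-e_0\bar\zeta^T$. Then $\Pi^2=\Pi$ and $\zeta^T\Pi=0$. Since $K_0e_0=0$, also $K_0\Pi=K_0$. So the kernel is graded by $\Pi$, which has range $\bar\zeta^\perp$ and operator norm at most $1+\sqrt n$.

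*Step 2: estimates with large weights are inaccurate.*

Condition on the input and put $V=\sum_t\|w_t\|^2$. The map $v\mapsto w^Tv$ from $\mathbb R^N$ to $L^2(\gamma)$ has a singular value at least $\sqrt{V/N}$. In the corresponding direction, $\hat f-f$ is Gaussian with variance at least $\sigma^2V/N$. Hence
$$\mathbb P(\|\hat f-f\|\le1\mid u)\le\sigma^{-1}\sqrt{N/V}.$$
With probability at least $1-1/(\sigma N)$, every estimate with $V>N^3J^2$ therefore has error above one. Such an estimate satisfies (7) for small $c$.

It remains to treat kernels with $V\le N^3J^2$. We may assume $\max_t|\boldsymbol x_t|^2\le C\log N$ and $|Y|^2\le CN$, since both hold with probability tending to one.

*Step 3: high grades have almost no degrees of freedom.*

Apply (1) with $r=M/(M+1)$ and the Cauchy–Schwarz inequality. Every polynomial $h$ of degree at most $M$ satisfies
$$h(x)^2\le\|h\|^2\sum_{|\nu|\le M}H_\nu(x)^2\le e\,(M+1)^{\bar n/2}e^{|x|^2/2}\|h\|^2 .$$
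Using this for each $w_t$ in (6) with $\rho=2$ gives $\sum_m2^m\mathrm{df}_m\le(NJ)^C$. For a large enough constant in the definition of $L$, it follows that
$$\sum_{m>L}\mathrm{df}_m\le N^{-3}.\tag{12}$$

Let $Q_{\le L}=\sum_{m\le L}Q_m$ and $Q_{>L}=Q-Q_{\le L}$. Choose coordinates adapted to the range and null space of $\Pi$. For $m\le L$, the function $\mathcal Q_m(\cdot,x')$ has degree at most $L$ in the range coordinates. In case (b) there is one further coordinate, in which the degree is at most $\sqrt N$. Also $\operatorname{tr}(GQ_{\le L})\le\operatorname{rank}Q_{\le L}$, because $G^{1/2}Q_{\le L}G^{1/2}\preceq I$. Thus, for large $N$,
$$\operatorname{tr}(GQ)\le(\sqrt N+1)(L+1)^{\bar n}+1\le N^{3/5}.\tag{13}$$

*Step 4: comparison with the truncated kernel.*

Factor each $\mathcal Q_m$ as an inner product of feature vectors, and stack these into $\Phi(x)$. Then $\hat f=\hat\vartheta^T\Phi$, where $\hat\vartheta$ minimizes
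$$\sum_t\big(y(t)-\vartheta^T\Phi(\boldsymbol x_t)\big)^2+|\vartheta|^2 .$$
The minimum is $Y^TGY$. Let $\vartheta'$ be the minimizer that uses only grades $m\le L$, and put $p=\vartheta'^T\Phi$. Its cost is $Y^T(Q_{\le L}+I)^{-1}Y$.

By (12), $Q_{>L}\preceq N^{-3}(Q+I)$, so $(Q_{\le L}+I)^{-1}\preceq(1+2N^{-3})G$. The two costs thus differ by at most $CN^{-2}$. For a set $T$ of sample times, put
$$\Gamma_T=I+\sum_{t\in T}\Phi(\boldsymbol x_t)\Phi(\boldsymbol x_t)^T,\qquad \ell_T(x)=\Phi(x)^T\Gamma_T^{-1}\Phi(x).$$
The cost difference is the quadratic form of $\Gamma_{\{1,\dots,N\}}$ at $\vartheta'-\hat\vartheta$. Hence, for every $T$ and $x$,
$$(\hat f(x)-p(x))^2\le CN^{-2}\ell_T(x).\tag{14}$$

*Step 5: some $\ell_T$ is at most one on most of the input space.*

We use sample compression [21]. The regressors at the times $T_0=\{\bar n,2\bar n,\dots\}\cap[1,N]$ are independent. Choose $T\subset T_0$ to maximize $2^{-\#T}\det\Gamma_T$.

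Adding a time $t$ multiplies the determinant by $1+\ell_T(\boldsymbol x_t)$. Hence $\ell_T(\boldsymbol x_t)\le1$ for $t\in T_0\setminus T$. Let $Q_T$ be the principal submatrix of $Q$ on $T$. For $t\in T$, maximality gives
$$[(I+Q_T)^{-1}]_{tt}=\det\Gamma_{T\setminus\{t\}}/\det\Gamma_T\le\tfrac12 .$$
By eigenvalue interlacing and (13),
$$\#T\le2\operatorname{tr}[Q_T(I+Q_T)^{-1}]\le2\operatorname{tr}(GQ)\le2N^{3/5}.$$

Now fix any kernel and any $T\subset T_0$ of at most this size, and condition on the regressors in $T$. If $\gamma(\ell_T>1)>N^{-1/3}$, the other regressors in $T_0$ all avoid $\{\ell_T>1\}$ with probability at most $\exp(-cN^{2/3})$. There are at most $J(N+1)^{2N^{3/5}}$ such choices, so the union bound tends to zero.

By (14), with probability tending to one, every remaining estimate satisfies
$$|\hat f-p|\le C/N\quad\text{outside a set }\mathcal E\text{ with }\gamma(\mathcal E)\le N^{-1/3}.\tag{15}$$

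*Step 6: restriction to a line.*

There is a unit vector $e$ in the range of $\Pi$ such that, for $x\perp e$,
$$f(x+se)=f_0(x)+b_1\varphi(l^Tx+b_2s),\tag{16}$$
where $|l|\le C$ and $c\le|b_1|,|b_2|\le C$.

In case (a), let $t_0$ and $\tau_0$ be the first indices at which $g_1$ and $g_2$ are nonzero. Take $e=e_{t_0+\tau_0}$. This coordinate enters (3) only through the term $\tau=\tau_0$. In case (b), take the normalized projection of $g_1$ on $\bar\zeta^\perp$. Then $b_2$ is the distance from $g_1$ to the span of $\bar\zeta$, which is bounded below by compactness of $[0,1]$.

The set $\{x\perp e:|x|\le1\}$ has Gaussian measure at least $c$ in $e^\perp$. By Markov's inequality, it contains an $x$ on whose line the conditional mean of $(\hat f-f)^2$ is at most $C\|\hat f-f\|^2$ and the conditional measure of $\mathcal E$ is at most $CN^{-1/3}$.

On this line, $z=l^Tx+b_2s$ has density at least $c$ on $\mathcal I$, and $p$ is a polynomial in $z$ of degree at most $L$. Put $q=(p-f_0(x))/b_1$. By (15) and (16), there is a set $\mathcal E'\subset\mathcal I$ of length at most $CN^{-1/3}$ with
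$$\int_{\mathcal I\setminus\mathcal E'}(q-\varphi)^2\le C\|\hat f-f\|^2+CN^{-2}.$$

Let $\Theta=\int_{\mathcal I}(q-\varphi)^2$. Expansion in Legendre polynomials gives $\sup_{\mathcal I}q^2\le C(L+1)^2\int_{\mathcal I}q^2$. Since $\varphi$ is bounded,
$$\Theta\le C\|\hat f-f\|^2+CN^{-1/3}L^2(1+\Theta).$$
Now $N^{-1/3}L^2=o(N^{-1/4})$ and $\Theta\ge E_L(\varphi)$, which proves (7). ∎

### A.3 Proof of Corollary 3.1

Here $L\le C\log N$. In part 1), (7) forces $E_L(\varphi)$ to decay geometrically in $L$. The Legendre coefficients of $\varphi$ then decay geometrically, so their series is analytic on $\mathcal I$. The interval is arbitrary.

In part 2), take $\mathcal I=[0,2]$, where $\varphi(z)=(z+1-|z-1|)/2$. The Legendre polynomials $P_{2j}$, $j\ge1$, satisfy
$$\Big|\int_0^1xP_{2j}(x)\,dx\Big|=\frac{(2j-2)!}{4^j(j-1)!\,(j+1)!}\ge cj^{-5/2},\qquad\int_{-1}^1P_{2j}^2=\frac2{4j+1}.$$
Thus $E_L(\varphi)\ge c\sum_{2j>L}j^{-4}\ge cL^{-3}$. ∎

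### A.4 Proof of Theorem 3.2 and Corollary 3.2

Let $\chi(s)=s/(e^s-1)$. This function is decreasing, $\chi(s)\ge e^{-s}$, and $(\log\chi)'\ge-1$. If $\mathcal A$ is nonempty, the logarithm of the objective in (8) is strictly convex and diverges at both ends. Its minimizer satisfies
$$\sum_{j\in\mathcal A}\chi(s_j)=2k,\qquad s_j<k,\qquad k>0.4 .\tag{17}$$
The last bound follows from $2k\ge\chi(k)$, that is, $e^k\ge3/2$.

Put
$$\Delta=\prod_j(1+\rho_j^2)^{1/2},\qquad Z=\prod_j(1-r_j)^{-1/2}=\Delta\prod_j(1-\rho_j^2)^{-1/2}.$$
By (17), $\Delta\le e^k$. For $0\le x<1$,
$$(1+x^8)^3\le1+7x^8\le\frac{1-x^8}{1-x}.$$
Apply this with $x=e^{-s_j}$, and note that $B^3\le e^{14+k}$. We obtain
$$\Delta^2ZB^3\le CD(\epsilon).\tag{18}$$
These bounds also hold if $\mathcal A$ is empty.

*Step 1: a representation of the kernel.*

Let $R=\operatorname{diag}(\rho_j)$ and $\mu=\mathcal N(0,I+R^2)$. With $\xi\sim\gamma$, define
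$$T_R\,g(u)=\mathbb E\,g\big(Ru+(I-R^2)^{1/2}\xi\big).$$
The functions $H_\nu((I+R^2)^{-1/2}z)$ form an orthonormal basis of $L^2(\mu)$. The Hermite generating function shows that $T_R$ maps them to
$$\phi_\nu(u):=r^{\nu/2}H_\nu(u/\sqrt2).$$
Let $\mathcal H$ be the Hilbert space whose orthonormal basis is the nonzero $\phi_\nu$. Every $h\in\mathcal H$ equals $T_Rg$ for some $g$ with $\|g\|_{L^2(\mu)}=\|h\|_{\mathcal H}$.

Suppose $u\sim\mathcal N(0,\Sigma)$ with $I\preceq\Sigma\preceq2I$. Then $Ru+(I-R^2)^{1/2}\xi$ has covariance between $I$ and $I+R^2$. Its density is therefore at most $\Delta$ times that of $\mu$. Jensen's inequality gives
$$\mathbb E\,h(u)^2\le\Delta\|h\|_{\mathcal H}^2.\tag{19}$$
Finally, let $\kappa(u)=\sum_\nu\phi_\nu(u)^2$. By (1),
$$\kappa(u)\,\gamma(du)=Z\,\mathcal N(0,I+S)(du).\tag{20}$$

*Step 2: approximation of $F$.*

Write $F=\sum F_\nu H_\nu$. The function $F$ depends only on coordinates with $\lambda_j>0$, and $\sum_j(\partial_jF)^2/\lambda_j\le2$ almost everywhere. Since $\|\partial_jF\|^2=\sum_\nu\nu_jF_\nu^2$,
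$$\sum_\nu F_\nu^2\sum_j\nu_j/\lambda_j\le2.\tag{21}$$

Let $U=T_{R^{2/d}}$. Then $UH_\nu=x_\nu H_\nu$ with $x_\nu=\prod_j\rho_j^{2\nu_j/d}$, and
$$1-x_\nu\le112\,\epsilon^2\sum_j\nu_j/\lambda_j .$$
For $\nu$ supported in $\mathcal A$, this follows from $8k/d\le112$. For other $\nu$, the right side exceeds one.

Consider the polynomial
$$\pi(x)=\sum_{i=d}^{2d}\binom{2d}{i}x^i(1-x)^{2d-i}.$$
It is divisible by $x^d$, and the absolute values of its coefficients sum to at most $9^d$. On $[0,1]$, Markov's inequality for a binomial variable gives $0\le1-\pi(x)\le\min(1,2(1-x))$. By (21), $h=\pi(U)F$ therefore satisfies $\|F-h\|^2\le448\epsilon^2$.

Since $U$ contracts the supremum norm and $U^d=T_{R^2}$, we have $h=T_{R^2}g$ with $\sup g^2\le B$. Step 1, applied with $R^2$ in place of $R$, gives
$$h=\sum_\nu g_\nu\,r'^{\,\nu/2}H_\nu(u/\sqrt2),\qquad\sum_\nu g_\nu^2\le B,\qquad r_j'=\frac{2\rho_j^4}{1+\rho_j^4}.$$
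The inequality $(1-\rho)(1-\rho^3)\ge0$ shows that $r'_j\le\rho_jr_j$.

Let $h_M$ be the part of this series with $|\nu|\le M$. Then $\|h_M\|_{\mathcal H}^2\le B$. By (19), the assumption on $M$ and $k>0.4$,
$$\|h-h_M\|^2\le\Delta B\max_j\rho_j^M\le Ce^{2k}e^{-8k\log(e/\epsilon)}\le C\epsilon^2 .$$
Hence $\|F-h_M\|^2\le C\epsilon^2$.

*Step 3: the second linear block.*

Put $p_\tau=\kappa_2(\tau,\tau)^{1/2}$ and
$$\Phi_t=\sum_\tau(K_2^{1/2}e_\tau)\otimes\big(\phi_\nu(\boldsymbol u_{t-\tau})\big)_{|\nu|\le M},\qquad f_\vartheta(\boldsymbol x_t)=\vartheta^T\Phi_t .$$
Since $\sum p_\tau\le1$, we have $|\Phi_t|^2\le\sum_\tau p_\tau\kappa(\boldsymbol u_{t-\tau})$. Moreover, $f_\vartheta(\boldsymbol x_t)=\sum_\tau p_\tau h_\tau(\boldsymbol u_{t-\tau})$ for functions with $\|h_\tau\|_{\mathcal H}\le|\vartheta|$.

By (20), weighting the law of $\boldsymbol x_t$ by $\kappa(\boldsymbol u_{t-\tau})/Z$ gives a centered Gaussian law with covariance between $I$ and $2I$. Under that law, (19) applies to every window $\boldsymbol u_{t-\tau'}$. Therefore
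$$\mathbb E|\Phi_t|^2\le Z,\qquad\|f_\vartheta\|^2\le\Delta|\vartheta|^2,\qquad\mathbb E\big[|\Phi_t|^2f_\vartheta(\boldsymbol x_t)^2\big]\le Z\Delta|\vartheta|^2.\tag{22}$$

Write $g_2=K_2^{1/2}a$ with $|a|\le1$. Let $\vartheta^*$ be the tensor product of $a$ with the coefficients of $h_M$. Then $f_{\vartheta^*}(\boldsymbol x_t)=\sum_\tau g_2(\tau)h_M(\boldsymbol u_{t-\tau})$. So $|\vartheta^*|^2\le B$ and $\|f-f_{\vartheta^*}\|^2\le C\epsilon^2$.

*Step 4: estimation from one record.*

We compare with the population regularizer, as in [22]. Let $\delta=\epsilon^2/B$. The estimate (2) is $f_{\hat\vartheta}$, where $\hat\vartheta$ minimizes $N^{-1}\sum_t(y(t)-\vartheta^T\Phi_t)^2+\delta|\vartheta|^2$. Let $\bar\vartheta$ minimize $\|f-f_\vartheta\|^2+\delta|\vartheta|^2$. Comparison with $\vartheta^*$ gives
$$\|f-f_{\bar\vartheta}\|^2\le C\epsilon^2,\qquad|\bar\vartheta|^2\le CB.$$

The normal equations give
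$$\hat\vartheta-\bar\vartheta=\Big(\frac1N\sum_t\Phi_t\Phi_t^T+\delta I\Big)^{-1}\frac1N\sum_t\xi_t,\qquad\xi_t=\Phi_t\big(y(t)-\bar\vartheta^T\Phi_t\big)-\delta\bar\vartheta .$$
Each $\xi_t$ has mean zero, and $\xi_t,\xi_s$ are independent when $|t-s|\ge\bar n$. By (22), $\mathbb E|\xi_t|^2\le C(1+\sigma^2)Z\Delta B$. Hence
$$\mathbb E\|f_{\hat\vartheta}-f_{\bar\vartheta}\|^2\le\frac\Delta{\delta^2}\cdot\frac{4n}N\,\mathbb E|\xi_1|^2\le\frac{Cn(1+\sigma^2)\Delta^2ZB^3}{N\epsilon^4}.$$
Together with (18), this proves the theorem.

For the corollary, the inequality $(1-e^{-s})^{-1}\le1+1/s$ shows that, for every $k'>0$,
$$D(\epsilon)\le e^{k'}\det\big(I+K_1/(k'\epsilon^2)\big)^{1/2}.\tag{23}$$
Taking $k'=1$ gives $D(\epsilon)\le C\epsilon^{-n}$ for fixed $n$ and $K_1$. The stated rate follows. ∎

### A.5 Proof of Theorem 3.3

Let $\epsilon_0=\epsilon/\sqrt2$. In this proof, $\mathcal A$, $k$ and $s_j$ refer to $\epsilon_0$. The set $\mathcal A$ is nonempty because $D(\epsilon)\ge56$.

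*Step 1: random frequencies.*

For $j\in\mathcal A$, put
$$q_j=1-\sqrt{1-e^{-s_j}}\in[e^{-s_j}/2,\ e^{-s_j}].$$
Let $\omega_j$ be independent centered Gaussians with variances $q_j/(1-q_j)^2\le1/(e^{s_j}-1)$. Set $\omega_j=0$ outside $\mathcal A$. By (17), $\mathbb E\sum_j\omega_j^2/\lambda_j\le2/\epsilon_0^2$. With $W=15/\epsilon_0$, Markov's inequality gives
$$\mathbb P\big(\omega\notin W\mathcal B(K_1)\big)\le2/225<1/112.\tag{24}$$

Let $\psi_\omega(u)=e^{\mathrm i\omega^Tu}$. Its second moment operator on complex $L^2(\gamma)$ has the Gaussian kernel $\mathbb E\,e^{\mathrm i\omega^T(u-u')}$. In one dimension, the kernel $\exp(-a(x-x')^2/2)$ with $a=q/(1-q)^2$ has the eigenvalues $(1-q)q^i$, $i\ge0$, under $\gamma$ [23, Section 4.3.1]. So the nonzero eigenvalues of our operator are
$$p(\nu)=\prod_{j\in\mathcal A}(1-q_j)q_j^{\nu_j}.$$
For any subspace $\mathcal V$ of dimension at most $m$, the quantity $\mathbb E\operatorname{dist}^2(\psi_\omega,\mathcal V)$ is at least one minus the sum of the $m$ largest $p(\nu)$.

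*Step 2: the eigenvalues are spread out.*

Draw $\nu$ from the distribution $p$. Put $l_j=\log(1/q_j)\in[s_j,s_j+\log2]$ and $X=\sum_jl_j\nu_j$. By (17),
$$\mathbb EX=\sum_j\chi(l_j)\ge\tfrac12\sum_j\chi(s_j)=k,$$
$$\operatorname{Var}X=\sum_j\chi(l_j)\big(l_j+\chi(l_j)\big)\le(k+2)\,\mathbb EX\le6(\mathbb EX)^2 .$$
The Paley–Zygmund inequality gives $\mathbb P(X\ge k/2)\ge1/28$. On that event,
$$p(\nu)\le e^{-k/2}\prod_{j\in\mathcal A}(1-e^{-s_j})^{1/2}\le1/D(\epsilon).$$
The last inequality follows by inserting $k/2$ in (8), since the index set for $\epsilon$ is contained in $\mathcal A$.

Hence $\mathbb E\operatorname{dist}^2(\psi_\omega,\mathcal V)\ge1/28-m/D(\epsilon)\ge1/56$. The distance is at most one, so (24) gives
$$\mathbb E\big[\operatorname{dist}^2(\psi_\omega,\mathcal V)\,;\ \omega\in W\mathcal B(K_1)\big]\ge1/112.\tag{25}$$

*Step 3: realization by Wiener systems.*

Every $\omega\in W\mathcal B(K_1)$ equals $W(a\zeta+K_0^{1/2}z)$ with $a^2+|z|^2\le1$. Hence
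$$\omega+2W\zeta=(2+a)Wg_1,\qquad g_1=\zeta+K_0^{1/2}z/(2+a)\in\zeta+\mathcal B(K_0).$$
Take $g_2=be_0$ and $\varphi(s)=\cos((2+a)Ws)/(3W)$, or the corresponding sine. This shows that the real and imaginary parts of $b\,\psi_{\omega+2W\zeta}/(3W)$ belong to $\mathcal W$.

Multiplication by $\psi_{-2W\zeta}$ is unitary. Apply (25) to the image under this map of the complexified space that contains $\hat f$. Then average over the training input. One of the systems just constructed has risk at least
$$\frac12\cdot\frac{b^2}{9W^2}\cdot\frac1{112}\ge10^{-6}b^2\epsilon^2 .$$
Finally, each estimate (2) lies in the span of at most $N$ kernel sections, so $J$ estimates lie in a space of dimension at most $NJ$. ∎

### A.6 Proof of Theorem 3.4

Write $\alpha=\alpha_1$ and $\Lambda=\sqrt{2\alpha\log(NJ)}$. The claimed order is $e^{-2\Lambda}/\Lambda$. By taking $c$ small and $N_0$ large, we can make $\Lambda/\log N$ as small as needed.

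The eigenvalues of $[e^{-\beta|t-s|}]$ lie between $\tanh(\beta/2)$ and its reciprocal. So $K_i$ is bounded above and below by constant multiples of $\operatorname{diag}(e^{-2\alpha_it})$. In particular, the eigenvalues of $K_1$ satisfy $\lambda_j\ge ce^{-2\alpha j}$ for $0\le j<n$, and $b$ in Theorem 3.3 can be taken independent of $n$.

For an accuracy $\epsilon$, put $\ell=\log(1/\epsilon)$ and $z_0=\ell-\frac12\log\ell$. Below, $a$ is a large constant. The constants in the bounds on $\log D$ do not depend on $a$ once $N$ is large.

*Step 1: the lower bound.*

Take $\ell=\Lambda+\frac12\log\Lambda+a$, so that $z_0=\Lambda+a+o(1)$. Let $k$ be the minimizer in (8), and put $z=\ell-\frac12\log k\le\ell+1$. We have
$$-\tfrac12\log(1-e^{-s})\ge\tfrac12\big(\log(0.4/s)\big)_+ .$$
At $s=k\epsilon^2/\lambda_j$, the right side vanishes for $j\notin\mathcal A$. Since $n\ge(\ell+1)/\alpha$, it follows that
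$$\log D(\epsilon)\ge k+\sum_{j<n}(z-\alpha j-C)_+\ge k+\frac{z_+^2}{2\alpha}-C\ell .$$
Convexity gives $z_+^2\ge z_0^2-z_0\log(k/\ell)$. Also $k-\frac{z_0}{2\alpha}\log(k/\ell)\ge-C\ell$ for all $k>0$. Thus
$$\log D(\epsilon)\ge\frac{z_0^2}{2\alpha}-C\ell\ge\log(56NJ)$$
for large $a$. Theorem 3.3 now gives the lower bound, since $\epsilon^2=e^{-2a}e^{-2\Lambda}/\Lambda$.

*Step 2: the list of kernels.*

First assume $n\le\lceil C_0\log N\rceil$, where $C_0\ge1$ is fixed in Step 4. Take $\ell=\Lambda+\frac12\log\Lambda-a$, so that $z_0^2\le\Lambda^2-a\Lambda$ for large $N$. Of the prior knowledge on $g_1$, we use only
$$g_1\in\mathcal B\big(\bar c^{\,2}\operatorname{diag}(e^{-2\alpha t})\big),$$
which holds for a constant $\bar c$.

Let $m\ge0$ be the largest integer with $3^me^{\alpha m(m+1)/2}\le J$. Then $m\le\Lambda/\alpha\le n$ and $\alpha m^2/2\ge\log J-C\Lambda$. The first $m$ coordinates of $g_1$ lie in an ellipsoid whose semi-axes all exceed $\bar ce^{-\alpha m}$. By volume comparison, it is covered by at most $3^me^{\alpha m(m+1)/2}$ balls of that radius with centers in the ellipsoid. Extend these centers by zeros to vectors $\zeta_i\in\mathbb R^n$.

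Put $K'=2\bar c^{\,2}\operatorname{diag}(e^{-2\alpha\max(t,m)})$. Then $g_1\in\zeta_i+\mathcal B(K')$ for some $i$. Let $\hat f_i$ be the estimate of Theorem 3.2 for the prior matrix $K'+\zeta_i\zeta_i^T$, computed with a finite order from the first $\lfloor N/2\rfloor$ samples.

Let $D_i$ be the corresponding value of (8). Apply (23) with $k'=\ell$. The rank-one term contributes at most $C\Lambda$ to the logarithm, so
$$\begin{aligned}\log D_i&\le\sum_{t\ge0}\big(z_0-\alpha\max(t,m)\big)_++C\Lambda\\&\le\frac{(z_0^2-\alpha^2m^2)_+}{2\alpha}+C\Lambda\ \le\ \Big(\log N-\frac{a\Lambda}{2\alpha}\Big)_++C\Lambda .\end{aligned}$$
Since $\log(n\epsilon^{-6})\le C\Lambda$, for large $a$ and small $\Lambda/\log N$ we get
$$n\epsilon^{-6}D_i\le N\quad\text{for all }i.\tag{26}$$
By Theorem 3.2, $\min_i\mathbb E\|\hat f_i-f\|^2\le C\epsilon^2$.

*Step 3: selection.*

For validation, use the times $\lfloor N/2\rfloor+2n,\ \lfloor N/2\rfloor+4n,\dots$ up to $N$. These give $N'\ge N/(5n)$ independent samples, which are also independent of the estimates.

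Let $\bar f_i$ be $\hat f_i$ clipped to $[-1,1]$. The number $\tau_i=\|\hat f_i-\bar f_i\|^2$ is known, because the input law is known. Select $\hat\imath$ to minimize $\tau_i$ plus the mean squared validation residual of $\bar f_i$. The output is the unclipped estimate $\hat f_{\hat\imath}$.

Condition on the training data and put $m_i=\|\bar f_i-f\|^2$. Since $\sup|f|\le1$,
$$m_i+\tau_i\le\|\hat f_i-f\|^2\le2(m_i+\tau_i).$$
The excess validation loss $\Xi_i=(\bar f_i-f)^2-2v(\bar f_i-f)$ satisfies
$$\mathbb Ee^{s\Xi_i}=\mathbb E\exp\big((s+2\sigma^2s^2)(\bar f_i-f)^2\big).$$
As $|\bar f_i-f|\le2$, a small $s>0$ depending only on $\sigma$ gives $\mathbb Ee^{s\Xi_i}\le e^{3sm_i/2}$ and $\mathbb Ee^{-s\Xi_i}\le e^{-sm_i/2}$.

Let $\bar\Xi_i$ be the validation average, and put $\Omega=\max_i(|\bar\Xi_i-m_i|-m_i/2)$. Then $\mathbb Ee^{sN'\Omega}\le2J$, so $\mathbb E\Omega\le\log(2J)/(sN')$. The selection rule gives
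$$\tfrac12m_{\hat\imath}+\tau_{\hat\imath}\le\tfrac32m_i+\tau_i+2\Omega\quad\text{for every }i.$$
Therefore
$$\mathbb E\|\hat f_{\hat\imath}-f\|^2\le6\min_i\mathbb E\|\hat f_i-f\|^2+\frac{Cn\log(2J)}N\le C\epsilon^2,$$
where the last step uses $\epsilon^2\ge N^{-1/3}$ from (26).

*Step 4: longer memory.*

For $n>n':=\lceil C_0\log N\rceil$, use the estimator designed for memory $n'$. Let $f'$ be the system with both impulse responses truncated to length $n'$. Steps 2 and 3 apply to $f'$. By exponential decay and the Lipschitz property, $\|f-f'\|\le N^{-5}$ for large $C_0$.

The data laws under $f$ and $f'$ have Kullback–Leibler divergence $N\|f-f'\|^2/(2\sigma^2)$. By Pinsker's inequality, they can be coupled to differ with probability at most $CN^{-9/2}$.

Comparing the regularized cost with its value at $\vartheta=0$, and using (22), (18) and (26), gives $\|\hat f_i\|^2\le C|Y|^2$ for all $i$. Hence $\mathbb E\|\hat f_{\hat\imath}-f\|^4\le CN^2$. By the Cauchy–Schwarz inequality, the event that the two data sets differ adds at most $CN^{-5/4}$ to the risk. The risk is therefore at most $C\epsilon^2$, which completes the proof. ∎

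## References

[1] Y. Xu, B. Mu and T. Chen. On kernel design for regularized Volterra series identification of Wiener-Hammerstein systems. arXiv:2505.20747, 2025.

[2] S. Boyd and L. O. Chua. Fading memory and the problem of approximating nonlinear operators with Volterra series. *IEEE Trans. Circuits Syst.*, 32, 1985.

[3] T. Chen, H. Ohlsson and L. Ljung. On the estimation of transfer functions, regularizations and Gaussian processes – revisited. *Automatica*, 48, 2012.

[4] G. Pillonetto, F. Dinuzzo, T. Chen, G. De Nicolao and L. Ljung. Kernel methods in system identification, machine learning and function estimation: A survey. *Automatica*, 50, 2014.

[5] J. G. Stoddard, J. S. Welsh and H. Hjalmarsson. EM-based hyperparameter optimization for regularized Volterra kernel estimation. *IEEE Control Syst. Lett.*, 1, 2017.

[6] G. Birpoutsoukis, A. Marconato, J. Lataire and J. Schoukens. Regularized nonparametric Volterra kernel estimation. *Automatica*, 82, 2017.

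[7] G. Birpoutsoukis, P. Z. Csurcsia and J. Schoukens. Efficient multidimensional regularization for Volterra series estimation. *Mech. Syst. Signal Process.*, 104, 2018.

[8] A. Dalla Libera, R. Carli and G. Pillonetto. Kernel-based methods for Volterra series identification. *Automatica*, 129, 2021.

[9] B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 49, 2021.

[10] K. Donhauser, M. Wu and F. Yang. How rotational invariance of common kernels prevents generalization in high dimensions. arXiv:2104.04244, 2021.

[11] R. B. Platte, L. N. Trefethen and A. B. J. Kuijlaars. Impossibility of fast stable approximation of analytic functions from equispaced samples. *SIAM Rev.*, 53, 2011.

[12] A. Cohen, M. A. Davenport and D. Leviatan. On the stability and accuracy of least squares approximations. *Found. Comput. Math.*, 13, 2013.

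[13] A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory*, 39, 1993.

[14] P. Kamath, O. Montasser and N. Srebro. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. *COLT*, 2020.

[15] D. Hsu, C. Sanford, R. A. Servedio and E. V. Vlatakis-Gkaragkounis. On the approximation power of two-layer networks of random ReLUs. *COLT*, 2021.

[16] M. Giordano, K. Ray and J. Schmidt-Hieber. On the inability of Gaussian process regression to optimally learn compositional functions. *NeurIPS*, 2022.

[17] Learning a hidden index beyond input-aware feature spans. arXiv:2612.25634, 2026.

[18] B. Adcock, M. Griebel and G. Maier. The sample complexity of learning Lipschitz operators with respect to Gaussian measures. arXiv:2410.23440, 2024.

[19] B. Adcock, G. Maier and R. Parhi. Towards sharp minimax risk bounds for operator learning. arXiv:2512.17805, 2025.

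[20] Y. Liu. Sharp minimax rates for learning Lipschitz operators under product measures. arXiv:2612.00555, 2026.

[21] N. Littlestone and M. Warmuth. Relating data compression and learnability. Technical report, University of California, Santa Cruz, 1986.

[22] S. Smale and D.-X. Zhou. Learning theory estimates via integral operators and their approximations. *Constr. Approx.*, 26, 2007.

[23] C. E. Rasmussen and C. K. I. Williams. *Gaussian Processes for Machine Learning*. MIT Press, 2006.
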